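# Annealed Softmax Is Rate-Optimal in Many-Armed Bayesian Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model trained with verifiable rewards builds each completion in several steps and receives one bit of feedback at the end. Overman and Bayati (2026) proved that, in a one-step model with many near-optimal arms, an annealed softmax of empirical means needs no uncertainty estimates. They left the sequential case open. We study it in a tree of fixed depth $H$ whose steps are proposed by a base policy with a $\beta$-regular upper tail. Running annealed softmax with restarts at every prefix, and scoring each step by its mean outcome reward, gives regret
$$O\Big(T^{\frac{\beta}{\beta+1}}(\log T\,\log\log T)^{\frac{H-1}{\beta+1}}\Big).$$
The exponent of $T$ is that of the one-step problem. When step reliabilities are drawn from a Beta prior with $\beta<2$, we prove a matching lower bound for all policies, including both logarithmic factors. Under the uniform prior, the optimal Bayes regret is therefore $\Theta\big(\sqrt{T(\log T\log\log T)^{H-1}}\big)$, whereas treating sampled completions as arms costs $\Omega(T^{H/(H+1)})$. We also determine the value of step-by-step verification in this model. It saves exactly the logarithmic factor above for Beta priors with $\beta<2$, and at most a constant factor when $\beta>2$.

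## 1 Introduction

In reinforcement learning with verifiable rewards (RLVR), methods such as GRPO move probability toward sampled completions that pass a check (Shao et al., 2024). They keep no confidence intervals and draw no posterior samples. Overman and Bayati (2026) proposed an explanation for their success. In a Bernoulli bandit whose prior has a linear upper tail, annealed softmax greedy (ASG) attains Bayes regret $\tilde O(\sqrt T)$, because there are enough good arms to absorb its randomization.

Their model treats a whole completion as one arm, and they name sequential settings as a direction left open. The obstacle is that abundance does not survive composition. If an $\varepsilon$-optimal step has probability $\varepsilon^\beta$ under the base policy, an $\varepsilon$-optimal completion of $H$ steps has probability about $\varepsilon^{\beta H}$. Reweighting sampled completions then gives nearly linear regret for large $H$. This echoes the concern that RLVR only finds what the base model would have sampled anyway (Yue et al., 2025).

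To do better, a learner must assemble good steps that it has never seen together, using a reward that does not say which step failed. We show that softmax reweighting can do this at the best possible rate.

### 1.1 A sequential lens: annealed softmax at every prefix

We place a copy of ASG at each prefix. Its arms are next steps drawn from the base policy. The score of an arm is the mean final reward of the completions that passed through it.

The one-step analysis rests on arms whose empirical means stay near $1$ from the first pull. In a tree, even a perfect first step looks poor until its continuation has been learned. The temperature must therefore fall slowly enough for that learning to take place, and we let the inverse temperature grow linearly in time.

A short heuristic explains why this is affordable. Consider a step whose best continuation fails with probability $u$. Softmax abandons it once its subtree has been learned to accuracy about $u$, which takes about $u^{-\beta}$ failures. Under a $\beta$-regular tail, the mean of $u^{-\beta}$ diverges only logarithmically. Each extra step should thus cost roughly a logarithm.

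### 1.2 Main results and contributions

1. *A depth-free exponent.* Nested ASG has regret $O\big(T^{\beta/(\beta+1)}(\log T\log\log T)^{(H-1)/(\beta+1)}\big)$ for every $\beta>0$ (Theorem 5.2). The tree needs only a local tail condition, and the algorithm does not know $T$. A version with no tuning loses a power of $\log\log T$.

2. *A matching lower bound.* For Beta priors with $\beta<2$, no policy improves on this by more than a constant factor, even if it knows the prior (Theorem 5.3).

3. *Learning beyond base samples.* Any policy that selects among complete samples from the base policy has Bayes regret $\Omega(T^{\beta H/(\beta H+1)})$ (Proposition 5.4).

4. *The value of process rewards.* Verifying every step gives the rate $T^{\beta/(\beta+1)}$. Outcome rewards achieve the same rate when $\beta>2$, so the threshold $2$ in the lower bound cannot be raised (Proposition 5.5).

### 1.3 Paper organization

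Section 2 discusses earlier work. Sections 3 and 4 give the model and the algorithm, Section 5 states the results, and Section 6 discusses their limits. The appendices contain the proofs.

## 2 Related Work

**Many-armed bandits and softmax.** The one-step rate $T^{\beta/(\beta+1)}$ is classical (Berry et al., 1997; Wang et al., 2008; Bonald and Proutière, 2013). Carpentier and Valko (2015) found a threshold at $\beta=2$ for one-step simple regret. Bayati et al. (2020) showed that greedy is nearly optimal with many Bernoulli arms. Overman and Bayati (2026) extended this to softmax, despite the failures with few arms exhibited by Cesa-Bianchi et al. (2017). We borrow their division of bad pulls into spikes and leakage. Spending equal effort at each accuracy scale is the idea behind sequential halving (Karnin et al., 2013).

**Bandit algorithms on trees.** Placing a bandit rule at each node is the design of UCT (Kocsis and Szepesvári, 2006). Painter et al. (2023) analyze Boltzmann rules on finite trees and obtain instance-dependent simple regret bounds. The closest model to ours is that of Auger et al. (2013). They allow random transitions and assume a one-sided polynomial tail for sampled actions, and their convergence exponent deteriorates with depth. Remark 5.6 shows that such deterioration is unavoidable under a one-sided condition. Karp and Pearl (1983) search random trees whose edge costs are observed individually.

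**Outcome and process rewards.** Jia et al. (2025) and Chen et al. (2025) compare the two kinds of feedback under coverage and function approximation assumptions. The latter also give an exponential worst-case separation. For linear autoregressive models, Mousavi-Hosseini and Erdogdu (2026) show that outcome rewards are limited by the sequence-level likelihood of the base model, while process rewards need only its token-level likelihood. Our results identify a regime in which a step-level condition suffices with outcome rewards alone. To our knowledge, neither the depth-free exponent nor the exact Bayes rate was known for any algorithm in this model.

**Proof techniques.** The upper bound uses a continuous-time embedding in the spirit of Athreya and Karlin (1968). The lower bound changes measure over disjoint windows of stopping times, an idea familiar from iterated-logarithm bounds in sequential testing (Farrell, 1964; Chen and Li, 2015). We combine it with an induction on depth that alternates between information bounds and rare-event bounds.

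## 3 Problem Setup

### 3.1 Trees of completions

A completion consists of $H$ steps. A prefix has *height* $h$ if $h$ steps remain, so the root has height $H$ and completions have height $0$. At any prefix $s$ of positive height that it has generated, the learner may freely draw children from a base policy $\pi_0(\cdot\mid s)$. A draw reveals only a label.

In round $t$ the learner submits a completion $A_t$ and observes a conditionally independent Bernoulli reward with mean $\mu(A_t)$. We call reward $0$ a *failure*.

### 3.2 Stepwise regularity

**Definition 3.1 (Stepwise $\beta$-regular tree).** The tree is *stepwise $\beta$-regular* if there are constants $c_0,C_0>0$ and a function $u$ from prefixes to $[0,1]$ with the following properties. At the root $u=0$, and on completions $u=1-\mu$. For every $s$ of positive height, a child $s'\sim\pi_0(\cdot\mid s)$ satisfies $u(s')\ge u(s)$ and
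$$\mathbb P\big(u(s')\le u(s)+\varepsilon\big)\ge c_0\varepsilon^\beta,\qquad \mathbb P\big(u(s')\le\varepsilon\big)\le C_0\varepsilon^\beta\qquad(0<\varepsilon\le1).\tag{1}$$

Thus $u(s)$ is the smallest failure probability that continuations of $s$ can approach. The learner does not observe it. The optimal value at the root is $1$, so the regret is
$$R_T=\sum_{t=1}^T\big(1-\mu(A_t)\big).$$
Its expectation equals the expected number of failures.

### 3.3 The Bayesian tree and Bayes regret

In the *Bayesian tree*, each newly drawn step $e$ has a hidden reliability $\mu_e\sim\Gamma$, independent of all others. A completion succeeds with probability $\prod_e\mu_e$, the product being over its steps. We write $\mathrm{BR}_{T,H}=\mathbb E R_T$.

The prior is *$\beta$-regular* if $\Gamma([1-\varepsilon,1])\asymp\varepsilon^\beta$ for $0<\varepsilon\le1$. Definition 3.1 then holds with $u(s)=1-\prod_{e\in s}\mu_e$. Every $\mathrm{Beta}(\alpha,\beta)$ prior is $\beta$-regular. For $H=1$ this is the model of Overman and Bayati (2026) with an unlimited supply of arms.

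**Asymptotic notation.** The depth $H$ is fixed and $T\ge16$. We write $\Lambda(z)=\log z\cdot\log\log z$.

## 4 Algorithm

Nested ASG attaches a learner to each prefix it generates. A *call* to a learner produces one completion and returns its reward. Each round is one call to the root.

Let $\ell_k=\log_2(k+2)$, and let $\omega_k\ge1$ be a slack parameter. For height $h\ge1$ and level $k\ge1$, define a cooling time, a failure budget and a number of repetitions:
$$B_{h,k}=2^k\omega_k^{2h-1}k^{h-2}\ell_k^{h-1},\qquad D_{h,k}=\lceil\omega_kkB_{h,k}\rceil,\qquad r_{h,k}=\begin{cases}\lceil4\ell_k\rceil,&h<H,\\ 1,&h=H.\end{cases}$$

> **Algorithm 1: Nested ASG at a prefix $s$ of height $h$**
>
> If $h=0$, every call submits $s$. Otherwise, for levels $k=1,2,\dots$, perform the following *run* $r_{h,k}$ times. Calls within a run are numbered $t=1,2,\dots$.
>
> 1. Draw $m=2^k$ children from $\pi_0(\cdot\mid s)$ and give each a fresh learner.
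> 2. **Initialization.** Pass call $t\le m$ to child $t$.
> 3. **Softmax phase.** Pass call $t>m$ to child $i$ with probability
> $$p_t(i)\propto\exp(\eta_t\widehat\mu_{i,t-1}),\qquad\eta_t=t/B_{h,k},$$
> where $\widehat\mu_{i,t-1}$ is the mean reward of the calls passed to $i$ so far.
> 4. End the run at its $D_{h,k}$-th failure and discard the children.

The children of a prefix share one temperature and are compared only through their empirical means. Each prefix keeps its own clock, so a new subtree starts hot even when its ancestors are cold.

## 5 Main Results

For comparison, we first recall the one-step guarantee. Our proofs do not use it.

**Proposition 5.1 (Overman and Bayati, 2026, Theorem 5.2).** In an $m$-armed Bernoulli bandit with a $1$-regular prior and $T\ge m$, ASG with a logarithmic schedule tuned to $m$ and $T$ has Bayes regret $\tilde O(m+T/m)$.

### 5.1 Nested ASG has a depth-free exponent

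**Theorem 5.2 (Regret of Nested ASG).** Let the tree be stepwise $\beta$-regular, with $\beta>0$. There are constants $\omega_*$ and $C$, depending only on $(\beta,c_0,C_0,H)$, such that Nested ASG with $\omega_k\equiv\omega\ge\omega_*$ satisfies, for all $T\ge16$,
$$\mathbb ER_T\le C\,T^{\frac\beta{\beta+1}}\big(\omega^{2H}\Lambda(T)^{H-1}\big)^{\frac1{\beta+1}}.$$
With $\omega_k=\ell_k$, which requires no knowledge of $\beta$, $c_0$ or $C_0$, the same bound holds with $\log\log T$ in place of $\omega$.

The proof is in Appendix A.

### 5.2 No policy does better

**Theorem 5.3 (Optimal Bayes regret).** Consider the Bayesian tree with $\Gamma=\mathrm{Beta}(\alpha,\beta)$, where $\alpha>0$ and $0<\beta<2$. There is $c=c(\alpha,\beta,H)>0$ such that, for all large $T$, every policy has
$$\mathrm{BR}_{T,H}\ge c\,T^{\frac\beta{\beta+1}}\Lambda(T)^{\frac{H-1}{\beta+1}}.$$
Nested ASG with $\omega_k\equiv\omega_*$ is therefore Bayes optimal up to a constant factor.

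The proof is in Appendix B. Each extra step costs a factor $\log T$ inside the root because bad prefixes must be rejected at that many accuracy scales. It costs a further $\log\log T$ because a good prefix must survive the tests at all of those scales.

### 5.3 Whole completions and process rewards

Call a policy *sequence-level* if it submits only completions from a list of independent complete samples of the base policy. Greedy, ASG, UCB and Thompson sampling are of this kind when their arms are sampled completions.

**Proposition 5.4 (Sequence-level policies).** In the Bayesian tree with a $\beta$-regular prior, every sequence-level policy has $\mathrm{BR}_{T,H}=\Omega(T^{\beta H/(\beta H+1)})$.

By Theorem 5.2, a typical completion submitted by Nested ASG fails with probability $\tilde O(T^{-1/(\beta+1)})$. The base policy produces so reliable a completion with probability $\tilde O(T^{-\beta H/(\beta+1)})$. Once $\beta H>\beta+1$, even $T$ base samples are unlikely to contain one.

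Under *process rewards*, each submitted step $e$ passes independently with probability $\mu_e$, and the learner sees all $H$ results. The completion succeeds if every step passes.

**Proposition 5.5 (Rates without logarithms).** In the Bayesian tree with a known $\beta$-regular prior, the optimal Bayes regret is $\Theta(T^{\beta/(\beta+1)})$ in each of two cases:

(a) process rewards, for every $\beta>0$;

(b) outcome rewards, for $\beta>2$.

Both propositions are proved in Appendix C. For the uniform prior, the results read as follows.

| Feedback and policy class | Bayes regret |
|---|---|
| Outcome rewards, sequence-level policies | $\Omega(T^{H/(H+1)})$ |
| Outcome rewards, best policy and Nested ASG | $\Theta\big(\sqrt{T(\log T\log\log T)^{H-1}}\big)$ |
| Process rewards, best policy | $\Theta(\sqrt T)$ |

**Remark 5.6 (Abundance alone is not enough).** The second inequality in (1) cannot be dropped. Put $\varepsilon=(2T)^{-1/(\beta H)}$, and let each step be perfect independently with probability $\varepsilon^\beta$. Set $u(s)=0$ if all steps of $s$ are perfect, and $u(s)=\varepsilon$ otherwise. The first inequality in (1) holds with $c_0=1$.

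Until it submits a perfect completion, any policy behaves as if it were fed i.i.d. Bernoulli$(1-\varepsilon)$ rewards, independent of the tree. A union bound shows that it submits one with probability at most $T\varepsilon^{\beta H}=1/2$. Its expected regret is thus $\Omega(T^{1-1/(\beta H)})$.

## 6 Discussion

In the one-step theory, softmax randomization is a cost that turns out to be small. In our analysis it also has a job: it keeps a prefix in use until its continuation is good enough for the prefix to be judged. Under the priors of Theorem 5.3, explicit uncertainty estimates can improve on this by only a constant factor.

The results have several limits. The depth is fixed, and our constants grow very quickly with it. We consider one prompt whose optimal success probability is $1$. Nested ASG is a tabular rule with restarts, so the theorems do not cover the GRPO update itself. At $\beta=2$ we determine the optimal regret only up to logarithms. A natural next question is what happens when $H$ grows with $T$ while the success probability of the base policy stays bounded below.

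## A Proof of the Upper Bound

### A.1 Two properties of a learner

Let $\delta_k=2^{-k/\beta}$. For $\varepsilon\in(0,1]$, let $k(\varepsilon)$ be the smallest $k\ge1$ with $\delta_k\le\varepsilon$, so that $2^{k(\varepsilon)}\le2\varepsilon^{-\beta}$. Set $Q_0(\varepsilon)=0$, and for $h\ge1$ set
$$Q_h(\varepsilon)=2^k\omega_k^{2h}k^{h-1}\ell_k^h\quad\text{at }k=k(\varepsilon).$$
Both choices of $\omega_k$ are nondecreasing, so
$$Q_{h-1}(\varepsilon)\le\frac{2B_{h,k}}{\omega_k2^k}\,\varepsilon^{-\beta}\qquad(\delta_k\le\varepsilon\le1).\tag{2}$$

A learner evolves only when it is called. We may therefore generate its entire sequence of outcomes in advance. Let $F(n)$ count the failures in its first $n$ calls.

We prove by induction that for each $h<H$ there is $\lambda_h\ge1$ such that the learner at any prefix $s$ of height $h$ has two properties. In both, $\varepsilon$ ranges over the numbers in $(0,1]$ with $\varepsilon\ge u(s)$.

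- **(G)** With probability at least $1/2$, we have $F(n)\le\lambda_h(\varepsilon n+Q_h(\varepsilon))$ for all $n$ and all $\varepsilon$.
- **(E)** For every $\varepsilon$ and every bounded stopping time $\sigma$ of its history, $\mathbb EF(\sigma)\le\lambda_h(\varepsilon\,\mathbb E\sigma+Q_h(\varepsilon))$.

For $h=0$, take $\lambda_0=2$. Property (G) is the maximal inequality for the reverse martingale $F(n)/n$, and (E) follows from Wald's identity.

### A.2 A key lemma: most runs are long

**Lemma A.1.** Suppose (G) and (E) hold at height $h-1$ with constant $\lambda$. There are $\omega^\circ$ and $K$, depending only on $(\beta,c_0,C_0,\lambda)$, with the following property. If $\omega_k\ge\omega^\circ$, then with probability at least $7/8$ a level-$k$ run at a prefix $s$ of height $h$ lasts at least
$$\frac{D_{h,k}}{K\max\{u(s),\delta_k\}}$$
calls. We call such a run *long*.

*Proof.* Write $m=2^k$, and drop the subscripts on $B$, $D$ and $\omega$. Let $\varepsilon=\max\{u(s),\delta_k\}$ and $\delta=K_1\varepsilon$. We choose $K_1\ge2$ large first, and then $\omega^\circ$ and $K\ge K_1$. Constants $C$ depend only on $(\beta,c_0,C_0,\lambda)$.

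A run lasts at least $D$ calls, so we may assume $\delta\le1$. Let $J\ge0$ be the largest integer with $2^{-J}\ge\delta$, and put $M_j=m2^{-\beta j}$. Then
$$J\le k/\beta,\qquad u(s)\le2^{-J-1},\qquad\sum_{j=0}^JM_j^{-1}\le CK_1^{-\beta}.\tag{3}$$
We let the run continue past its $D$-th failure, and refer to its calls as rounds.

Let $u_i$ be the value of $u$ at child $i$, let $F_i$ be its failure count, and put $\widehat u_{i,t}=1-\widehat\mu_{i,t}$. The second inequality in (1) gives $u_i>0$ almost surely. Integrating it by parts gives, for $x\in(0,1]$,
$$\mathbb Ee^{-u_i/(8x)}\le Cx^\beta,\qquad\mathbb E\big[u_ie^{-u_i/(8x)}\big]\le Cx^{\beta+1},\qquad\mathbb E(u_i\vee x)^{-\beta}\le C\big(1+\log\tfrac1x\big).\tag{4}$$

Call a softmax round $t$ a *spike* if the selected child $i$ has $\widehat u_{i,t-1}<u_i/2$. Child $i$ has at most $V_i=\#\{n\ge1:F_i(n)<nu_i/2\}$ spikes. Each call to it fails with conditional probability at least $u_i$, so the Chernoff bound gives
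$$\mathbb E[V_i\mid u_i]\le\sum_{n\ge1}e^{-nu_i/8}\le8/u_i.\tag{5}$$

We realize the softmax phase by rejection sampling. Give each child an independent unit-rate Poisson process of *proposals*, with independent $\mathrm{Exp}(1)$ marks. Examine the proposals in clock order. If the next round is $t$, a proposal for child $i$ is accepted as that round when its mark is at least $\eta_t\widehat u_{i,t-1}$. This selects $i$ with probability $p_t(i)$.

Put
$$T_j=2^jB,\qquad S_j=c_1T_j/M_j=c_1(B/m)2^{(\beta+1)j},$$
where $c_1=c_1(\beta,C_0)>0$ is small.

**Step 1: the temperature stays high for long enough.** This step is needed only for $h\ge2$. In that case $B\ge\omega m$, so we may assume $B\ge4m$ and $S_j\ge1$. We claim that, with probability at least $31/32$,
$$\text{for every }j\le J,\text{ round }\lfloor T_j\rfloor\text{ has not been played by clock time }S_j.\tag{6}$$

Suppose this fails for $j$. There are at least $T_j/4$ rounds in $(T_j/2,T_j]$. All are softmax rounds with $\eta_t\ge2^{j-1}$, and all were played by time $S_j$. Each of them is either a spike of a child with $u_i>2^{-j}$, or comes from a proposal whose mark is at least $(2^ju_i-1)/4$. One of these two kinds must account for at least $T_j/8$ rounds.

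For the first kind, (5) and Markov's inequality bound the probability, summed over $j$, by
$$\sum_{j\ge0}\frac{8m}{2^jB}\,\mathbb E\Big[\frac8{u_i}\mathbf 1\{u_i>2^{-j}\}\Big]\le\frac{128m}B\le\frac{128}\omega.$$

For the second kind, let $Y_j$ count all proposals with such marks by time $S_j$. It is a sum of independent contributions from the children. Given $u_i$, the contribution of child $i$ is Poisson with mean $S_jq_i$, where $q_i=\min\{1,e^{(1-2^ju_i)/4}\}$. By (4), $\mathbb Eq_i\le C2^{-\beta j}$. For small $c_1$ it follows that
$$\mathbb EY_j\le CM_jS_j\le T_j/16,\qquad\operatorname{Var}Y_j\le CM_j(S_j+S_j^2)\le CT_j^2/M_j.$$
Chebyshev's inequality gives $\mathbb P(Y_j\ge T_j/8)\le C/M_j$. The claim now follows from (3).

**Step 2: many children keep pace with the temperature.** Call a child *good* if the event in (G) holds for it. When $h\ge2$, require also that for every $j\ge0$ it has at least $e^{-2\lambda}S_j/2$ proposals with mark at least $2\lambda$ by time $S_j$. This second requirement is independent of the child and its outcomes. By Chebyshev's inequality, it fails with probability at most
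$$\sum_{j\ge0}\frac{4e^{2\lambda}}{S_j}\le\frac{8e^{2\lambda}}{c_1\omega}\le\frac12.$$

For $j\le J$, let $I_j$ be the set of good children with $u_i\le2^{-j}$. By (1) and (3), $|I_j|$ is binomial with mean at least $2c_2M_j$, where $c_2=c_02^{-\beta-3}$. Hence $\mathbb P(|I_j|<c_2M_j)\le C/M_j$.

Let $\mathcal E$ be the event that $|I_j|\ge c_2M_j$ for all $j\le J$ and, if $h\ge2$, that (6) holds. For large $K_1$ and $\omega^\circ$, we have $\mathbb P(\mathcal E)\ge15/16$.

Define $j(t)=J\wedge\min\{j\ge0:t\le T_j\}$. We claim that on $\mathcal E$, for every $j\le J$,
$$\widehat u_{i,t-1}\le2\lambda2^{-j}\quad\text{for all }i\in I_j\text{ and all softmax rounds }t\text{ with }j(t)\ge j.\tag{7}$$
For $h=1$ this is immediate from (G), since $Q_0=0$. For $h\ge2$ we use induction on $j$. The case $j=0$ is trivial.

Assume (7) for $0,\dots,j$, where $j<J$, and let $i\in I_{j+1}$. In every softmax round $t\le T_j$ we have $i\in I_{j(t)}$ and $\eta_t\le2^{j(t)}$, so $\eta_t\widehat u_{i,t-1}\le2\lambda$. By (6), every proposal for $i$ with mark at least $2\lambda$ that arrives by time $S_j$ is accepted, as a round no later than $T_j$.

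In any round $t>T_j$, the child has therefore been called $n\ge e^{-2\lambda}S_j/2$ times. With $x=2^{-j-1}$, inequality (2) gives
$$\frac{Q_{h-1}(x)}n\le\frac{2^{\beta+3}e^{2\lambda}}{c_1\omega}\,x\le x.$$
Now (G) gives $\widehat u_{i,t-1}\le2\lambda x$, which completes the induction.

**Step 3: counting failures.** Let $t_*=\lfloor D/(K\varepsilon)\rfloor$. For a softmax round $t$, let $\mathcal E_t$ be the event that at least $c_2M_{j(t)}$ children have $\widehat u_{i,t-1}\le2\lambda2^{-j(t)}$. Stop after round $t_*$, or just before the first softmax round at which $\mathcal E_t$ fails, whichever is earlier. Let $\zeta$ be the number of rounds played. The event $\{t\le\zeta\}$ is determined before round $t$, and $\zeta=t_*$ on $\mathcal E$.

Condition on all the child prefixes, all the proposals, and the outcome sequences of the children other than $i$. The number of calls to $i$ in the first $\zeta$ rounds is then a bounded stopping time for the learner at $i$. Apply (E) to it with accuracy $u_i\vee\delta$. Writing $i_t$ for the selected child and $F_{\rm run}$ for the failure count of the run, we get
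$$\mathbb EF_{\rm run}(\zeta)\le\lambda\,\mathbb E\sum_{t\le\zeta}u_{i_t}+\lambda\delta t_*+\lambda m\,\mathbb EQ_{h-1}(u_1\vee\delta).\tag{8}$$
By (2) and (4), the last term is at most $CBk$. In the first sum, initialization contributes at most $m$. Spikes contribute at most $8m$ in expectation, by (5).

Consider any other round $t\le\zeta$, and put $x=2^{-j(t)}$. Children with $u_i\le8\lambda x$ contribute at most $8\lambda x$. If $u_i>8\lambda x$, then $j(t)\ge1$, and so $\eta_t\ge1/(2x)$. If also $\widehat u_{i,t-1}\ge u_i/2$, then on $\mathcal E_t$
$$p_t(i)\le\frac{e^{-\eta_t(u_i/2-2\lambda x)}}{c_2mx^\beta}\le\frac{e^{-u_i/(8x)}}{c_2mx^\beta}.$$
By (4), such children contribute at most $Cx$ in expectation.

Finally, $\sum_{t\le t_*}2^{-j(t)}\le BJ+2\delta t_*$ and $m\le Bk$. For large $\omega^\circ$ and $K$, (8) becomes
$$\mathbb EF_{\rm run}(\zeta)\le C(Bk+\delta t_*)\le C\Big(\frac1\omega+\frac{K_1}K\Big)D\le\frac D{16}.$$
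Markov's inequality and $\mathbb P(\mathcal E)\ge15/16$ give $F_{\rm run}(t_*)<D$ with probability at least $7/8$. In that case the run lasts at least $t_*+1$ calls. $\square$

### A.3 From runs to learners

Assume (G) and (E) at height $h-1$, and drop the subscript $h$ from $r$ and $D$. In the constant case, assume $\omega\ge\omega^\circ$.

Choose $k_0$ so that $\omega_k\ge\omega^\circ$ and $D_{k+1}\le4D_k$ for all $k\ge k_0$. In the constant case, $k_0$ depends only on $h$. The definitions also give
$$\sum_{k'\le k+1}r_{k'}D_{k'}\le Cr_kD_k\qquad(k\ge1).\tag{9}$$
Given $\varepsilon\ge u(s)$, let $k_1=\max\{k_0,k(\varepsilon)\}$. The total budget of the levels up to $k_1$ is at most $Cr_{k(\varepsilon)}D_{k(\varepsilon)}\le CQ_h(\varepsilon)$.

**Proof of (G) for $h<H$.** Given $s$, the runs are independent. At level $k\ge k_0$, the probability that fewer than half of them are long is at most $2^{r_k}8^{-r_k/2}\le(k+2)^{-2}$. These probabilities sum to less than $1/2$. Suppose none of these events occurs.

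If call $n$ lies in a level at most $k_1$, then $F(n)\le CQ_h(\varepsilon)$. If it lies in level $k+1>k_1$, the long runs of level $k$ give $n\ge r_kD_k/(2K\varepsilon)$. Then (9) gives $F(n)\le2CK\varepsilon n$.

**Proof of (E) for $h\le H$.** Number the runs $e=0,1,\dots$, starting from the first run of level $k_1$. Let $d_e$ be the budget of run $e$. Let $\sigma_e$ count those of the first $\sigma$ calls that belong to it, and put $P_e=\mathbb P(\sigma_e\ge1)$.

The event $\{\sigma_e\ge1\}$ is determined before run $e$ begins, so it is independent of whether that run is long. If $\sigma_{e+1}\ge1$, then run $e$ was completed. Either it was not long, or $\sigma_e\ge d_e/(K\varepsilon)$. Hence
$$P_{e+1}\le\frac{P_e}8+\frac{K\varepsilon\,\mathbb E\sigma_e}{d_e}.$$
Multiply by $d_{e+1}\le4d_e$ and sum over $e$. The sums are finite because $\sigma$ is bounded, and rearranging gives $\sum_ed_eP_e\le2d_0+8K\varepsilon\,\mathbb E\sigma$. Adding the earlier levels yields
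$$\mathbb EF(\sigma)\le Cr_{k(\varepsilon)}D_{k(\varepsilon)}+8K\varepsilon\,\mathbb E\sigma.\tag{10}$$

This completes the induction. In the constant case, no $\lambda_h$ depends on $\omega$. We take $\omega_*$ to be the largest of the $H$ values of $\omega^\circ$.

### A.4 Proof of Theorem 5.2

Apply (10) at the root, where $u=0$ and $r_k=1$, with $\sigma=T$. For $T^{-1/(\beta+1)}\le\varepsilon\le1$ we have $k(\varepsilon)\le C\log T$, so
$$\mathbb ER_T\le C\big(\varepsilon T+\omega^{2H}\Lambda(T)^{H-1}\varepsilon^{-\beta}\big).$$
When $\omega_k=\ell_k$, the same holds with $\log\log T$ in place of $\omega$. Take $\varepsilon=(\omega^{2H}\Lambda(T)^{H-1}/T)^{1/(\beta+1)}$. If this exceeds $1$, the theorem follows from $R_T\le T$. $\square$

## B Proof of the Lower Bound

Constants in this appendix depend only on $(\alpha,\beta,H)$.

### B.1 A noiseless search problem

Give step $e$ the weight $w_e=-\log\mu_e$. Its density is $g(w)\propto e^{-\alpha w}(1-e^{-w})^{\beta-1}$ for $w>0$, and $g(w)=0$ otherwise. Thus
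$$g(w)\asymp w^{\beta-1}\ \text{ on }(0,1],\qquad|(\log g)'(w)|\le C(1+1/w)\ \text{ on }(0,\infty).\tag{11}$$

Consider a tree of depth $h$ with countably many children per node, i.i.d. weights, and an *offset* $y\ge0$. Querying a leaf reveals $y$ plus the sum of the weights on its path. For $h=0$ there is one leaf, and it reveals $y$.

A *search* is an adaptive, possibly randomized, rule that makes a bounded number $\tau$ of queries. Its transcript consists of its random seed, its queries and their answers. Let $P_y$ be the law of the transcript under offset $y$, with expectation $E_y$.

We prove two statements for all sufficiently small $x$, uniformly over searches.

**Information bound $(\mathrm I_h)$, for $h\ge1$.** For every search of depth $h$ and every $y\ge0$,
$$\mathrm{KL}(P_{y+x}\,\|\,P_y)\le Cx^\beta\Lambda(1/x)^{-(h-1)}E_{y+x}\tau.$$

**Rare-event bound $(\mathrm R_h)$, for $h\ge0$.** Take a search of depth $h$ with $\tau\ge1$. If a transcript event $\mathcal S$ satisfies $\int_x^1P_y(\mathcal S)y^{\beta-1}dy\le x^\beta$, then
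$$\sup_{0\le y'\le x}P_{y'}(\mathcal S)\le C\Lambda(1/x)^{-h}\int_x^1E_y[\tau]\,y^{\beta-1}dy.$$

Since $\tau\ge1$, the last integral is bounded below by a positive constant. This proves $(\mathrm R_0)$. The next two lemmas give all the other cases.

### B.2 From rare events to information

**Lemma B.1.** $(\mathrm R_{h-1})$ implies $(\mathrm I_h)$.

*Proof.* Subtracting $y$ from all answers reduces the claim to $y=0$. The children of the root are independent trees of depth $h-1$. Their offsets have density $g$ under $P_0$ and density $g(\cdot-x)$ under $P_x$.

**One child.** Take a search confined to one child, with $\tau\ge1$. Let $P'_w$ be its law when that child has offset $w$. Let $\bar P_0$ and $\bar P_x$ be the mixtures of $P'_w$ over the two densities.

Put $\varphi(w)=g(w-x)/g(w)$ and $\Psi(a)=a\log a-a+1$, so that $0\le\Psi(a)\le(a-1)^2$. For $w\ge2x$, (11) gives $|\varphi(w)-1|\le Cx(1+1/w)$. It also gives
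$$\int_0^{2x}\Psi(\varphi)g\le Cx^\beta+C\int_0^xw^{\beta-1}\log(Cx/w)\,dw\le Cx^\beta.$$
Since $\beta<2$, it follows that for $2x\le z\le1$,
$$\int\Psi(\varphi)g\le Cx^\beta,\qquad\int_z^\infty\Psi(\varphi)g\le Cx^2z^{\beta-2},\qquad\int|\varphi-1|g\le Cx^{\beta\wedge1}\log\tfrac1x.\tag{12}$$

The likelihood ratio is $Z=d\bar P_x/d\bar P_0=\bar E_0[\varphi(w)\mid\text{transcript}]$. Fix $b$ with $\beta/2<b<\beta\wedge1$, which is possible because $\beta<2$. Let $\mathcal S=\{|Z-1|>x^b\}$. By (12) and Markov's inequality,
$$\bar P_0(\mathcal S)\le Cx^{(\beta\wedge1)-b}\log(1/x).$$

Fix $\kappa\in(0,1/2)$ with $\kappa\beta<(\beta\wedge1)-b$, and put $z=x^\kappa$. For small $x$, the event $\mathcal S$ meets the hypothesis of $(\mathrm R_{h-1})$ at scale $z$. We have $\Lambda(1/z)\asymp\Lambda(1/x)$, and $g(w-x)\asymp w^{\beta-1}$ on $[z,1]$. Therefore
$$\sup_{w\le z}P'_w(\mathcal S)\le C\Lambda(1/x)^{-(h-1)}\bar E_x\tau.$$
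Using conditional Jensen on $\mathcal S$, and then (12), we obtain
$$\begin{aligned}\mathrm{KL}(\bar P_x\|\bar P_0)=\bar E_0\Psi(Z)&\le x^{2b}+\int\Psi(\varphi(w))P'_w(\mathcal S)g(w)\,dw\\&\le x^{2b}+Cx^\beta\Lambda(1/x)^{-(h-1)}\bar E_x\tau+Cx^\beta(x/z)^{2-\beta}.\end{aligned}$$
The first and last terms are $O(x^{\beta+c})$ for some $c>0$. Since $\tau\ge1$, the middle term absorbs them.

**All children.** Fix the seed. There are countably many possible query lists, and the event that the search uses a given list is determined by the answers on that list. For a fixed list, answers from different children are independent. The likelihood ratio of the transcript is therefore $\prod_iZ_i$, where $Z_i$ is the likelihood ratio of the answers at the leaves queried under child $i$.

Condition on the offsets and weights of all children other than $i$. The queries under child $i$ now form a search of that child alone, and by the same argument its likelihood ratio is $Z_i$. Its number of queries $\tau_i$ is either identically zero or always at least one. The one-child bound gives
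$$E_x\log Z_i\le Cx^\beta\Lambda(1/x)^{-(h-1)}E_x\tau_i.$$
Sum over $i$ and average over the seed. The sum may be exchanged with the expectation because $E_x(\log Z_i)^-\le P_x(\tau_i\ge1)$, which is summable. $\square$

### B.3 From information to rare events

**Lemma B.2.** For $h\ge1$, $(\mathrm I_h)$ implies $(\mathrm R_h)$.

*Proof.* Fix $y'\le x$. Write $P_*=P_{y'}$, $p=P_*(\mathcal S)$, $L=\log(1/x)$ and $\Lambda=L\log L$. If $p\le\Lambda^{-h}$, the claim follows from $\tau\ge1$. We may therefore assume $p\ge L^{-2h}$. Suppose, for a contradiction, that
$$\int_x^1E_y[\tau]\,y^{\beta-1}dy\le\gamma p\Lambda^h,\tag{13}$$
where $\gamma>0$ is a small constant. All $o(\cdot)$ terms below are uniform as $x\to0$.

**Choosing scales.** There are at least $cL$ powers of two $v$ in $[x^{1/2},x^{1/4}]$. For at least half of them, the interval $[v,2v]$ contributes at most $C\gamma p\Lambda^h/L$ to (13). Put
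$$M=L^{5h},\qquad n_v=v^{-\beta}\Lambda^{h-1}.$$
Thin these values to a set $\mathcal V$, of size at least $cL/\log L$, for which the windows $(n_v/M,\,Mn_v]$ are disjoint.

Fix $v\in\mathcal V$. Apply Markov's inequality twice under the measure $y^{\beta-1}dy$ on $[v,2v]$. This gives a point $y\in[v,2v]$ with
$$E_y\tau\le C\gamma p\,n_v\log L,\qquad P_y(\mathcal S)\le Cx^{\beta/2}=o(p).\tag{14}$$
We have $y-y'\in[v/2,2v]$. By $(\mathrm I_h)$, every search making $\tau'$ queries satisfies
$$\mathrm{KL}(P_y\|P_*)\le CE_y[\tau']/n_v.\tag{15}$$

**Under $P_y$, the search often stops in the window.** Apply (15) to the search truncated after $\lfloor n_v/M\rfloor$ queries. By Pinsker's inequality, its two laws are within total variation $CM^{-1/2}=o(p)$. With (14), this gives $P_*(\mathcal S,\ \tau\le n_v/M)=o(p)$. Hence
$$a_v:=P_*(\tau>n_v/M)\ge p/2.\tag{16}$$
The same comparison gives $P_y(\tau>n_v/M)\ge a_v-o(p)$, while (14) gives $P_y(\tau>Mn_v)=o(p)$. So the event $W_v=\{n_v/M<\tau\le Mn_v\}$ has
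$$q:=P_y(W_v)\ge a_v/2\ge p/4.$$

**Under $P_*$, it stops there too often.** Apply (15) to the full search. By data processing and (14),
$$q\log\frac q{P_*(W_v)}-q\le\mathrm{KL}(P_y\|P_*)\le C\gamma p\log L.$$
For small $\gamma$, this yields $P_*(W_v)\ge qe^{-1}L^{-1/2}\ge a_vL^{-1/2}/6$. Equivalently,
$$P_*(\tau>Mn_v)\le\big(1-L^{-1/2}/6\big)\,P_*(\tau>n_v/M).$$
The windows are disjoint, so these inequalities can be chained. For the smallest $v\in\mathcal V$, they give
$$a_v\le\big(1-L^{-1/2}/6\big)^{|\mathcal V|-1}\le\exp\big(-c\sqrt L/\log L\big).$$
For small $x$ this contradicts (16), since $p\ge L^{-2h}$. $\square$

### B.4 Proof of Theorem 5.3

We first show that, for small $\varepsilon$, every search of depth $H$ with offset $0$ satisfies
$$P_0(\text{some answer is at most }\varepsilon)\le C\varepsilon^\beta\Lambda(1/\varepsilon)^{-(H-1)}E_0\tau.\tag{17}$$
As in Lemma B.1, condition on the seed and on all children of the root except $i$, and suppose that child $i$ is queried. Let $\mathcal S$ be the event that it returns an answer at most $\varepsilon$. This event is impossible when its offset exceeds $\varepsilon$, so $(\mathrm R_{H-1})$ applies with $x=\varepsilon$. Together with (11), it gives
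$$\int_0^\varepsilon P'_w(\mathcal S)g(w)\,dw\le C\varepsilon^\beta\Lambda(1/\varepsilon)^{-(H-1)}\int_0^\infty E'_w[\tau_i]\,g(w)\,dw.$$
Averaging and summing over $i$ proves (17).

Any policy can be simulated by a search that queries each distinct submitted completion once and generates the Bernoulli rewards itself. When a completion is first submitted, the reliability of its last step is independent of the history. That round has conditional expected regret at least $1-\bar\mu$, where $\bar\mu<1$ is the mean of $\Gamma$. Hence
$$E_0\tau\le\mathrm{BR}_{T,H}/(1-\bar\mu).\tag{18}$$

Take $\varepsilon=(\Lambda(T)^{H-1}/T)^{1/(\beta+1)}$, so that $\Lambda(1/\varepsilon)\asymp\Lambda(T)$. If the probability in (17) is at least $1/2$, then (18) gives
$$\mathrm{BR}_{T,H}\ge c\varepsilon^{-\beta}\Lambda(T)^{H-1}=cT\varepsilon.$$
Otherwise, with probability at least $1/2$, every round has regret at least $1-e^{-\varepsilon}$. Again $\mathrm{BR}_{T,H}\ge cT\varepsilon$. $\square$

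## C Proofs of the Comparisons

### C.1 Lower bounds

Inequality (18) bounds the expected number of distinct completions for any $\beta$-regular prior, with either kind of feedback.

For a sequence-level policy, each new completion is independent of the history. It has failure probability at most $\varepsilon$ with probability at most $C\varepsilon^{\beta H}$. So the policy ever submits such a completion with probability at most $C\varepsilon^{\beta H}\mathrm{BR}_{T,H}$. The two cases in Appendix B.4 give
$$\mathrm{BR}_{T,H}\ge c\min\{T\varepsilon,\varepsilon^{-\beta H}\}.$$
Taking $\varepsilon=T^{-1/(\beta H+1)}$ proves Proposition 5.4.

For an arbitrary policy, apply the same argument to the last step of each new completion. This replaces $\beta H$ by $\beta$ and proves both lower bounds in Proposition 5.5.

### C.2 Upper bound with process rewards

Let $\rho=\beta/(\beta+1)$. We show by induction on $H$ that some policy has $O(T^\rho)$ expected failed steps, simultaneously for all $T$. The case $H=0$ is empty. By the doubling trick, it suffices to treat a known $T$.

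At the root we use the run strategy of Berry et al. (1997) with $n=\lceil T^{1/(\beta+1)}\rceil$. Draw a first step, replace it if it fails during its first $n$ uses, and otherwise keep it forever. Beneath each candidate, run a fresh copy of the depth-$(H-1)$ policy on the results of the later steps.

Regularity gives $\mathbb E\mu_e^t\asymp t^{-\beta}$ and $\mathbb E[(1-\mu_e)\mu_e^t]=O(t^{-\beta-1})$. The expected number of candidates is therefore $O(n^\beta)$.

The first failure time $\sigma$ of a candidate is independent of the process beneath it. It satisfies $\mathbb E\sigma^\rho<\infty$, because $\mathbb P(\sigma>t)=O(t^{-\beta})$ and $\rho<\beta$. By Wald's identity, the rejected candidates cost $O(n^\beta)\,\mathbb E[1+C\sigma^\rho]=O(n^\beta)$ in total.

The survivor has expected failure probability $O(1/n)$, so it costs $O(T/n+T^\rho)$, including the steps beneath it. The total is $O(T^\rho)$, which proves Proposition 5.5(a).

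### C.3 Upper bound with outcome rewards and $\beta>2$

Let $J=\lceil(\log_2T)/(\beta+1)\rceil$ and $J_h=J+3h$. We build a completion one step at a time and then submit it in all remaining rounds. At height $h$ we aim to maintain $u(s)\le2^{-J_h-2}$, which holds at the root.

Draw a child $s'$ and give it tests $j=1,\dots,J_h$. Test $j$ submits $n_j=\lceil Aj4^j\rceil$ independent base-policy continuations of $s'$. Given $s'$, their rewards are i.i.d. with mean $(1-u(s'))\bar\mu^{h-1}$. If their average is below $(1-2^{-j})\bar\mu^{h-1}$, reject $s'$ and draw another child. Accept the first child that passes every test.

Say that test $j$ errs if it rejects a child with $u(s')\le2^{-j-1}$ or passes one with $u(s')\ge2^{-j+1}$. For a large constant $A$, Hoeffding's inequality bounds the error probability by $2^{-(\beta+4)j}$. When the invariant holds at $s$, three facts follow.

- A candidate is accepted with probability at least $c2^{-\beta J}$. Indeed, by (1) it has $u(s')\le2^{-J_h-1}$ with probability at least of that order, and it then passes every test with probability at least $1/2$.
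- A candidate reaches test $j$ with probability at most $C2^{-\beta j}$. It therefore uses at most $C\sum_jj2^{(2-\beta)j}=O(1)$ rounds in expectation.
- The accepted child violates the next invariant, $u(s')\le2^{-J_h+1}$, with probability at most $C2^{-4J}$.

The rounds spent testing while the invariant holds number $O(2^{\beta J})$ in expectation. The invariant ever fails with probability $O(2^{-4J})$. Otherwise the final completion has failure probability at most $2^{-J-2}$. The Bayes regret is thus $O(2^{\beta J}+T2^{-J})=O(T^{\beta/(\beta+1)})$, which proves Proposition 5.5(b). $\square$
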